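# A Low-Degree Barrier at the Min-Bisection Threshold for the Binary Hypergraph Stochastic Block Model with Large Hyperedges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery in the binary uniform hypergraph stochastic block model when only the adjacency matrix is observed. Let the hyperedge size be $n^{\mu+o(1)}$ and the degree be $n^{\delta+o(1)}$, with $0<\mu<1/2$ and $1-\mu<\delta<1$, and let the min-bisection exponent tend to $I>0$. We prove that $I=1$ is the sharp threshold for entrywise bounded polynomial estimators to recover the communities with a constant margin. Degree $O(\log n)$ suffices above the threshold, and degree $n^{\beta}$ fails below it, for an explicit $\beta>0$. Yet for every $I>0$, almost exact recovery is easy, the adjacency matrix determines the hypergraph with high probability, and exact recovery from the hypergraph takes polynomial time.

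## 1 Introduction

Group interactions are often recorded only through pairwise counts. A data set may tell us how many meetings two people both attended without telling us who was at each meeting. The meetings form a hypergraph, and the counts form its adjacency matrix. We ask how much harder community detection becomes when only the counts are kept.

The spectral and semidefinite guarantees for exact recovery from this matrix in [GJ23, Wan23, Li24] all stop at the *min-bisection threshold*. Li [Li24] closes by asking whether such methods can succeed between this threshold and the information-theoretic one. For fixed hyperedge size and logarithmic degree there is no general obstruction, because the hypergraph can be rebuilt from the counts [BGP24].

We show that an obstruction appears when the hyperedges have polynomial size below $\sqrt n$ and each pair of vertices lies in polynomially many of them. There the min-bisection threshold, including its constant, is the limit for bounded low-degree polynomial estimators with a margin. This holds even in a range where the counts lose no information. The difficulty lies in the last few vertices: almost all labels are easy to find, but the remaining problem is hard for polynomials even when all but a constant number of labels are revealed.

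### 1.1 Hypergraphs and the HSBM

**Definition 1.1.** *(Binary $m$-uniform HSBM)* Let $\sigma$ be uniform among the vectors in $\{\pm1\}^n$ with zero sum, and let $V_\pm$ be its two blocks. Each $m$-set $e\subset[n]$ is a hyperedge of $H$ independently with probability $p_e$. Here $p_e=p$ if $e$ lies inside a block, and $p_e=q<p$ otherwise. Write $z_e$ for the indicator of $e\in H$. The adjacency matrix has zero diagonal and entries $A_{ij}=\sum_{e\supset\{i,j\}}z_e$.

We parametrize the model by the *background degree* and the *planted degree*,
$$d=q\binom{n-1}{m-1},\qquad \Delta=(p-q)\binom{n/2-1}{m-1}.$$

**Assumption 1.2.** There are constants $0<\mu<1/2$, $\delta>\mu$ and $0<I<\infty$ such that
$$m=n^{\mu+o(1)},\qquad d=n^{\delta+o(1)},\qquad \frac{m\Delta^2}{2d\log n}\to I .$$

**Remark 1.3.** The number $I$ is the limit of the min-bisection exponent $I(m,a_m,b_m)$ of [GJ23, Li24], where $(p,q)=(a_m,b_m)\log n/\binom{n-1}{m-1}$. Indeed, put $\Delta'=2^{1-m}(a_m-b_m)\log n=(1+O(m^2/n))\Delta$. By the binomial theorem, their definition reads
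$$I(m,a_m,b_m)\log n=\max_{t\ge0}\Big[\Delta'\big(1-e^{-(m-1)t}\big)-d\big(\cosh^{m-1}t-1\big)\Big].$$
The bracket is at most $(m-1)(\Delta't-dt^2/2)$. At $t=\Delta'/d$ we have $mt\to0$, so this bound is asymptotically attained.

The information-theoretic exponent $2^{1-m}(\sqrt{a_m}-\sqrt{b_m})^2$ is asymptotic to $\Delta/\log n$, which diverges. The whole range $0<I<1$ therefore lies between the two thresholds.

### 1.2 Low-Degree Estimators

An algorithm achieves *exact recovery* (strong consistency) if it outputs $\pm\sigma$ with probability $1-o(1)$. It achieves *almost exact recovery* if it does so up to $o(n)$ errors.

Entrywise proofs of strong consistency, as in [Abb+20, GJ23, Li24], aim at two properties of an eigenvector $u$. The entries of $\sqrt n\,u$ should be bounded, and they should have the correct signs with a constant margin. Power iteration approximates $nuu^\top$ by a polynomial in the data. The next definition keeps these two properties and allows arbitrary polynomials.

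**Definition 1.4.** An *estimator of degree $D$* is a family $(F_{ij})_{i\ne j}$ of real polynomials of degree at most $D$ in the entries of $A$. The coefficients may depend on $n,m,p,q$.

1. The estimator is *bounded* if $\mathbb E|F_{ij}|^{\log n}\le B^{\log n}$ for all $i\ne j$, with $B$ independent of $n$.
2. It *recovers $\sigma$ with margin $\eta$* on the event that $\sigma_i\sigma_jF_{ij}\ge\eta$ for all $i\ne j$.

The combinatorial Laplacian is linear in $A$, so polynomials in its entries are included. So are weighted counts of subgraphs with at most $D$ edges.

### 1.3 Recent Works

For fixed $m$ and logarithmic degree, the min-bisection threshold comes from [KBG18]. It is attained by spectral and semidefinite algorithms in [GJ23], and by spectral algorithms for non-uniform models in [Wan23]. The thesis [Li24] states the same guarantee for the combinatorial Laplacian. We take our question from that thesis but do not rely on its results.

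Bresler, Guo and Polyanskiy [BGP24] showed that projection loses no information in that regime. For a random hypergraph with fixed $m$ and degree $n^\delta$, the threshold for reconstruction from $A$ is $\delta=(m-1)/(m+1)$ [BGPY25]. For polynomial-size cliques, Göbel, Ruff and Schiller [GRS25] prove identifiability in random intersection graphs. They also derive hardness of finding the cliques from planted clique, using independent noise edges. Our model has no such edges, and hardness of finding the hyperedges would not by itself give hardness of finding $\sigma$.

The low-degree framework is surveyed in [Wei25], and lower bounds for estimation begin with [SW22]. We borrow the idea of bounding a second moment from below by expanding in the latent variables. It appears in [Wei23] for noiseless tensor decomposition, in [SW25] for estimation, and in [Ske+26] for testing between planted models; see [CGGV25] for a related method. Our main new ingredient is Lemma 3.1, which compares the aggregated matrix with independent noise. We know of no earlier computational lower bound at the min-bisection threshold.

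Our lower bounds are unconditional statements about polynomials. For general polynomial-time algorithms they are only evidence, since general forms of the low-degree conjecture have counterexamples [BHJK25, Mao26].

### 1.4 Notations

Assumption 1.2 holds throughout. The positive constants $c,C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-n^c}$ for large $n$. We write $\mathbb P_\sigma$ for the law of $H$ given $\sigma$, and $J$ for the all-ones matrix. For a vector $y$ we put $y(e)=\sum_{j\in e}y_j$. Set
$$\rho=\frac mn,\qquad\theta=(m-1)\Delta,\qquad\kappa=\frac\Delta d,\qquad\tau=\frac{(m-1)d}{n-1},\qquad \tau_1=\tau+\frac{2\theta}{n-2}.$$
Then $\theta^2=(2I+o(1))md\log n$ and $\tau_1\sim\tau=n^{\mu+\delta-1+o(1)}$. Each of $m^2/n$, $m/d$, $1/\Delta$ and $\theta/d$ is at most $n^{-c}$. For $i\neq j$,
$$\mathbb E_\sigma A_{ij}=\tau+\frac{\theta}{n-2}(1+\sigma_i\sigma_j).\tag{1}$$

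In the *Poisson model*, each $z_e$ is replaced by a Poisson variable with the same mean. We have $\sum_ep_e=n^{O(1)}$ and $p\le n^{O(1)}(2\rho)^{m-1}$. Hence the two models can be coupled to agree except with probability $\sum_ep_e^2\le e^{-m}$.

In the Poisson model, $H$ is a union of independent parts. *Background* hyperedges appear at rate $q$ on every $m$-set, and *planted* hyperedges appear at rate $p-q$ on every $m$-set inside a block.

## 2 Main Results

**Algorithm 1** Power iteration with a held-out set

*Input:* the matrix $A$, the model parameters, and a constant integer $K\ge5$.

1. Split $[n]$ into $K$ fixed parts whose sizes differ by at most one.
2. For $i\ne j$, let $S$ be a union of two parts that contains $i$ and $j$, and let $U=[n]\setminus S$. Let $\Pi$ be the orthogonal projection onto the zero-sum vectors supported on $U$.
3. Put $N=\Pi(A+\tau_1\mathrm{Id})\Pi$, $\theta_U=\theta|U|/n$ and $x_i=A(\mathbb 1_{\{i\}}-\mathbb 1_S/|S|)$. Compute
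$$F_{ij}=\frac{|U|}{\theta_U^2}\;x_i^\top (N/\theta_U)^{\lceil\log n\rceil}\,x_j .$$
4. Output $\hat\sigma_1=1$ and $\hat\sigma_j=\operatorname{sgn}F_{1j}$ for $j>1$.

Our main result is that Algorithm 1 reaches the min-bisection threshold, and that no estimator of its kind passes it. When $\delta>1-\mu$, put
$$\beta=\tfrac1{10}\min\{\mu,\;1-2\mu,\;\mu+\delta-1\}>0 .$$

**Theorem 2.1.** *(Sharp threshold) Suppose Assumption 1.2 holds and $\delta>1-\mu$.*

*(i) If $I>1$ and $K$ is large enough, Algorithm 1 defines a bounded estimator of degree $\lceil\log n\rceil+2$. For some fixed $\eta>0$, it recovers $\sigma$ with margin $\eta$ with probability $1-o(1)$.*

*(ii) If $I<1$, then for every fixed $\eta>0$, every bounded estimator of degree at most $n^\beta$ recovers $\sigma$ with margin $\eta$ with probability $o(1)$.*

Part (ii) follows from a statement that needs neither boundedness nor a margin. For $v\in e$, let $s_v(e)=\sigma_v\sum_{j\in e\setminus v}\sigma_j$. For a set $T$ of constant size, let $\mathbb P_{\sigma,T}$ be the law under which hyperedges appear independently with probabilities
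$$\lambda_e^{\sigma,T}=p_e-\kappa q\sum_{v\in e\cap T}s_v(e).\tag{2}$$
Since $\kappa m\to0$, we have $\lambda^{\sigma,T}_e=p_e+o(q)$, and the Poisson coupling still applies. The tilt makes the background hyperedges at each $v\in T$ cancel the vote of its planted hyperedges.

**Theorem 2.2.** *(A hard local problem) Suppose Assumption 1.2 holds and $\delta>1-\mu$. Fix an integer $r\ge1$.*

*(i) Let $I<1$. The average of $\mathbb P_{\sigma,T}$ over the sets $T$ with $r$ vertices in each block is within total variation distance $o(1)$ of $\mathbb P_\sigma$.*

*(ii) Let $|T|=2r$, and let $\sigma,\sigma'$ be balanced labelings that agree outside $T$. Uniformly over polynomials $f$ of degree at most $D=O(n^\beta)$,*
$$\big|\mathbb E_{\sigma',T}f(A)-\mathbb E_{\sigma,T}f(A)\big|\le o(1)\sqrt{\operatorname{Var}_{\sigma,T}f(A)} .$$

By (i), any algorithm that achieves exact recovery with $I<1$ must label the tilted vertices correctly. By (ii), low-degree polynomials cannot even weakly separate the possible labelings of these vertices, although the polynomials may depend on $T$ and on all the other labels.

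The last theorem identifies aggregation as the cause.

**Theorem 2.3.** *(What remains possible) Suppose Assumption 1.2 holds, with any $I>0$.*

*(i) Almost exact recovery from $A$, and exact recovery from $H$, can be achieved in polynomial time.*

*(ii) If $\delta<1$, an exhaustive search recovers $H$ from $A$ with probability $1-o(1)$.*

*(iii) If $\delta<1-\mu$, a polynomial-time algorithm does so.*

For $0<I<1$, exact recovery therefore behaves as follows.

| Range | From $H$ | From $A$ |
|---|---|---|
| $\mu<\delta<1-\mu$ | polynomial time | polynomial time |
| $1-\mu<\delta<1$ | polynomial time | possible, but not by the estimators of Theorem 2.1(ii) |

An example in the second row is $m=\lfloor n^{1/3}\rfloor$, $d=n^{3/4}$ and $\Delta=\sqrt{d\log n/m}$, for which $I=1/2$.

Section 3 proves the lower bounds, Section 4 proves Theorem 2.1(i), and Section 5 proves Theorem 2.3.

## 3 Failure Below the Threshold

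In this section $\delta>1-\mu$, and constants may depend on $r$. We first deduce Theorem 2.1(ii) from Theorem 2.2, and then prove the two parts of Theorem 2.2.

### 3.1 From Testing to Recovery

*Proof of Theorem 2.1(ii).* Suppose that the success probability is at least $\epsilon>0$ along a subsequence. Fix $r$ with $\binom{2r}r>2/\epsilon$. Draw $\sigma$, then a uniform set $T$ with $r$ vertices in each block, and then $H\sim\mathbb P_{\sigma,T}$. By Theorem 2.2(i), the success probability in this experiment is at least $\epsilon-o(1)$.

For a uniform $m$-set $e\ni v$, the terms of $s_v(e)$ have pairwise products of negative mean. Hence
$$q\sum_{e\ni v}s_v(e)^2\le dm,\qquad\text{and}\qquad \kappa^2dm=(2I+o(1))\log n.\tag{3}$$
The second moment of the likelihood ratio of $\mathbb P_{\sigma,T}$ with respect to $\mathbb P_\sigma$ is therefore
$$\prod_e\Big(1+\frac{(\lambda_e^{\sigma,T}-p_e)^2}{p_e(1-p_e)}\Big)\le\exp(8r^2\kappa^2dm)=n^{O(1)}.$$
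Put $k=\frac12\log n$. By Cauchy–Schwarz and boundedness, $\sum_{i\ne j}|F_{ij}|^k$ has mean at most $n^{O(1)}B^k$ in our experiment.

By Markov's inequality, we can fix $T$ and $\sigma|_{T^c}$ so that two conditions hold. The conditional success probability is at least $\epsilon/2$, and the conditional mean of this sum is still at most $n^{O(1)}B^k$. Given these choices, $s=\sigma|_T$ is uniform over the $\binom{2r}r$ balanced sign vectors. Write $\mathbb P_s$ for the corresponding tilted law.

Fix $i\notin T$ and let $Y=(\sigma_iF_{iv})_{v\in T}\in\mathbb R^{2r}$. Under every $\mathbb P_s$, the coordinates of $Y$ have $L^k$ norm at most a constant $B'$. Pass to a subsequence along which the law of $Y$ converges under every $\mathbb P_s$. Since $k\to\infty$, the limits are supported on $[-B',B']^{2r}$, and all moments converge.

Each fixed monomial in $Y$ has degree $O(n^\beta)$ in $A$ and has bounded variance. By Theorem 2.2(ii), the limits have the same moments. They are therefore a single law $\pi$.

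Success under $\mathbb P_s$ requires $Y\in C_s=\{y:s_vy_v\ge\eta\text{ for all }v\}$. These sets are closed and disjoint, so
$$\frac\epsilon2\binom{2r}r\le\limsup\sum_s\mathbb P_s(Y\in C_s)\le\sum_s\pi(C_s)\le1 .$$
This contradicts the choice of $r$. □

### 3.2 Hiding the Tilted Vertices

Ambiguous vertices drive the classical impossibility proofs for exact recovery [ABH15, KBG18]. Here we show that when $I<1$, a constant number of extra ones go unnoticed.

*Proof of Theorem 2.2(i).* Work in the Poisson model and add the vertices of $T$ one at a time. It suffices to show the following, uniformly over $|T|<2r$ and over the two blocks $V_\pm$: the average of $\mathbb P_{\sigma,T\cup v}$ over $v\in V_\pm\setminus T$ is within $o(1)$ of $\mathbb P_{\sigma,T}$.

Write $\lambda_e=\lambda_e^{\sigma,T}$. Let $\xi^v_e=-\kappa q\,s_v(e)/\lambda_e$ if $v\in e$, and $\xi_e^v=0$ otherwise. These numbers are uniformly $o(1)$. The likelihood ratio of $\mathbb P_{\sigma,T\cup v}$ with respect to $\mathbb P_{\sigma,T}$ is
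$$L_v=\prod_e(1+\xi_e^v)^{z_e}\exp(-\lambda_e\xi^v_e).$$
By (3), $\sum_e\lambda_e(\xi^v_e)^2\le(2I+o(1))\log n$. Under $\mathbb P_{\sigma,T\cup v}$, the variable $\log L_v$ thus has variance $O(\log n)$ and mean
$$\sum_e\lambda_e\big[(1+\xi_e^v)\log(1+\xi_e^v)-\xi_e^v\big]\le(I+o(1))\log n .$$

Fix $I'\in(I,1)$ and let $\tilde L_v=L_v\mathbb 1\{L_v\le n^{I'}\}$. Below, expectations are under $\mathbb P_{\sigma,T}$. Chebyshev's inequality gives $\mathbb E\tilde L_v=1-o(1)$, and the truncation gives $\mathbb E\tilde L_v^2\le n^{I'}$.

For $v\ne w$, the mean of $|s_v(e)s_w(e)|$ over the $m$-sets containing $v$ and $w$ is $O(m)$. Hence
$$\mathbb E\tilde L_v\tilde L_w\le\mathbb EL_vL_w=\exp\Big(\sum_e\lambda_e\xi^v_e\xi_e^w\Big)\le\exp(C\kappa^2\tau m)=1+O(\rho\log n).$$
So the average of the $\tilde L_v$ tends to $1$ in $L^2$. Since $\mathbb E(L_v-\tilde L_v)=o(1)$, the average of the $L_v$ tends to $1$ in $L^1$, as required. □

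### 3.3 Indistinguishability

We take $D=O(n^\beta)$, so that
$$D^9=o(\tau),\qquad D\log n=o(m),\qquad Dm^2\log n=o(n).\tag{4}$$
Introduce a variable $t_{ij}$ for each unordered pair. Let $\mathcal R$ be the algebra of real polynomials in these variables, modulo terms of degree greater than $D$. With $\omega=4/\tau$, give $\mathcal R$ the Hilbert norm
$$\Big\|\sum_\alpha G_\alpha t^\alpha\Big\|^2=\sum_{|\alpha|\le D}\alpha!\,\omega^{|\alpha|}G_\alpha^2 .$$

Let $\mathcal V\subset\mathcal R$ be the space of linear forms. A homogeneous $G$ of degree $k$ corresponds to a symmetric tensor $\mathsf G\in\mathcal V^{\otimes k}$, and $\|G\|=\sqrt{k!}\,\|\mathsf G\|$. Symmetrization does not increase tensor norms. It follows that multiplication by a homogeneous $P$ of degree $\ell$ satisfies
$$\|PG\|\le D^{\ell/2}\|P\|\,\|G\|\qquad(G\in\mathcal R).\tag{5}$$

Let $\nabla_{ij}$ be the forward difference in the entry $A_{ij}$. Each $G\in\mathcal R$ acts as $G(\nabla)$ on polynomials of degree at most $D$. Adding one copy of a hyperedge $e$ changes $f$ by $X_e(\nabla)f$, where
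$$X_e=\prod_{\{i,j\}\subset e}(1+t_{ij})-1=\sum_{\alpha:\,V(\alpha)\subset e}t^\alpha .$$
In sums like this one, $\alpha$ ranges over nonempty simple graphs, and $V(\alpha)$ is the set of endpoints of the edges of $\alpha$.

We need two lemmas. The inequality in the first would be immediate if $A$ had independent Poisson entries of mean $\tau/4$. The lemma says that it survives the dependence created by the hyperedges.

**Lemma 3.1.** *(Aggregation acts as noise) Let the $z_e$ be independent Poisson variables with means $\lambda_e\ge q/2$. For large $n$, every $f$ of degree at most $D$ and every $G\in\mathcal R$ satisfy*
$$\big|\mathbb E[G(\nabla)f(A)]\big|\le2\|G\|\,\big(\mathbb Ef(A)^2\big)^{1/2}.$$

**Lemma 3.2.** *In the setting of Theorem 2.2(ii), let $\Gamma=\sum_e(\lambda_e^{\sigma',T}-\lambda_e^{\sigma,T})X_e$. Then $\|\exp(\Gamma)-1\|=o(1)$.*

*Proof of Theorem 2.2(ii).* Start in the Poisson model with means $\lambda_e=\lambda_e^{\sigma,T}$. Subtract a constant so that $\mathbb Ef=0$. Put $s^2=\mathbb Ef^2$ and $\mathcal L(G)=\mathbb E[G(\nabla)f(A)]$.

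For an array $M$ of nonnegative integers, $f(M)=[\prod(1+\nabla_{ij})^{M_{ij}}f](0)$. Moreover,
$$\mathbb E\prod_{i<j}(1+t_{ij})^{A_{ij}}=\mathbb E\prod_e(1+X_e)^{z_e}=\exp\Big(\sum_e\lambda_eX_e\Big).$$
The mean of $f$ under the Poisson means $\lambda^{\sigma',T}_e$ is therefore $\mathcal L(\exp\Gamma)=\mathcal L(\exp(\Gamma)-1)$. By Lemmas 3.1 and 3.2, this is $o(s)$.

It remains to return to the Bernoulli model. The same identities give
$$f(M)=\mathcal L\Big(\prod(1+t_{ij})^{M_{ij}}\exp\big(-\textstyle\sum_e\lambda_eX_e\big)\Big).$$
Let $\zeta=n^{-\delta-3}$ and $|M|=\sum_{i<j}M_{ij}$. When every variable equals $\zeta$, we have $\sum_e\lambda_eX_e=o(1)$. So the absolute values of the coefficients of the argument of $\mathcal L$ sum to at most $2\zeta^{-D}e^{\zeta|M|}$. Lemma 3.1 yields
$$|f(M)|\le n^{CD}e^{\zeta|M|}s .$$

For both labelings and in both models, $\mathbb Ee^{4\zeta|A|}\le2$. The couplings fail with probability at most $e^{-m}$. By Cauchy–Schwarz, passing from Poisson to Bernoulli changes $\mathbb Ef^j$ by at most $n^{CD}e^{-m/2}s^j$ for $j=1,2$. This is $o(s^j)$ by (4). In the Bernoulli model, the means thus differ by $o(s)$, and the variance is $(1+o(1))s^2$. □

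We now prove the two lemmas.

*Proof of Lemma 3.1.* Split $z_e$ into independent Poisson parts with means $q'=q/2$ and $\lambda_e-q'$. By conditioning on the second parts and using Jensen's inequality, we may assume $\lambda_e=q'$ for all $e$.

Put $\mathcal L(G)=\mathbb E[G(\nabla)f(A)]$. Parseval's identity for Charlier polynomials, also called the Poisson Fock space isometry [LP11], states that
$$\mathbb Ef^2=\sum_{k\ge0}\frac{(q')^k}{k!}\sum_{e_1,\dots,e_k}\mathcal L(X_{e_1}\cdots X_{e_k})^2 .\tag{6}$$
We will approximate each $t_{ij}$ by a combination of the $X_e$, and then invert the resulting change of variables.

*Step 1: a combination with prescribed linear part.* For $w\in\mathbb R^{\binom n2}$, write $w(V)=\sum_{\{a,b\}\subset V}w_{ab}$. There is an orthogonal decomposition $w=w^0+w^1+w^2$ in which

- $w^0$ is constant,
- $w^1_{ab}=u_a+u_b$ for some vector $u$ with zero sum,
- $w^2$ has zero row sums.

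For $|V|=k$ with $2\le k\le m$, we claim that
$$\sum_{e\supset V}w^j(e)=\gamma_j(k)\,w^j(V),\qquad\gamma_j(k)=\frac{\binom{m-j}{2-j}}{\binom{k-j}{2-j}}\binom{n-k-j}{m-k}.\tag{7}$$
For $j=0$ this is a count. For $j=1$, use $w^1(R)=(|R|-1)u(R)$ and $u(R)=-u(R^c)$, which hold for every set $R$. For $j=2$, use $w^2(R)=w^2(R^c)$. In the last two cases, $j$ given points outside $V$ are avoided by exactly $\binom{n-k-j}{m-k}$ of the sets $e\supset V$. This proves (7).

The formula gives
$$\frac{\gamma_j(k)}{\gamma_j(2)}\le\Big(\frac{m-2}{n-4}\Big)^{k-2}\le\rho^{k-2},\qquad q'\gamma_j(2)\ge q'\binom{n-4}{m-2}\ge\frac1\omega .$$
Define
$$h_w(e)=\sum_{j=0}^2\frac{w^j(e)}{q'\gamma_j(2)},\qquad g_w(V)=q'\sum_{e\supset V}h_w(e).$$
By (7) with $k=2$, we have $g_w(\{a,b\})=w_{ab}$ and
$$q'\sum_eh_w(e)^2=\sum_j\frac{\|w^j\|_2^2}{q'\gamma_j(2)}\le\omega\|w\|_2^2 .$$
Thus $h:\langle w,t\rangle\mapsto h_w$ is a contraction from $\mathcal V$ to $\ell^2(q')$, the space of functions on $m$-sets with weight $q'$. Equation (7) also gives
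$$|g_w(V)|\le\rho^{|V|-2}\sum_j|w^j(V)|.\tag{8}$$

*Step 2: the nonlinear part is small.* Write
$$q'\sum_eh_w(e)X_e=\sum_\alpha g_w(V(\alpha))\,t^\alpha=\sum_{\ell=1}^DQ_\ell\langle w,t\rangle,$$
where $Q_\ell$ maps $\mathcal V$ to the forms of degree $\ell$. By Step 1, $Q_1$ is the identity.

Let $\ell\ge2$. A graph with $\ell$ edges has $k$ vertices for some $3\le k\le2\ell$, and so it has at most $2\ell^2$ vertex pairs. At most $n^{k-2}(2\ell^2)^\ell$ such graphs contain two given vertices. By (8) and Cauchy–Schwarz,
$$\sum_{|\alpha|=\ell}g_w(V(\alpha))^2\le3(2\ell^2)^{\ell+1}\|w\|_2^2\sum_{k\ge3}(n\rho^2)^{k-2}\le(24D^6)^{\ell-1}\|w\|_2^2 .$$
Here we used $n\rho^2=m^2/n\le1/2$. Hence $\|Q_\ell\|\le\varepsilon^{\ell-1}$, where $\varepsilon=(24D^6\omega)^{1/2}$.

*Step 3: inversion.* Let $\Psi:\mathcal R\to\mathcal R$ be the unital algebra homomorphism that acts on $\mathcal V$ as $\sum_\ell Q_\ell$. Let $G$ be homogeneous of degree $k\ge1$. The part of $\Psi G$ of degree $k+s\le D$ is represented by the tensor
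$$\sum_{\ell_1+\dots+\ell_k=k+s}(Q_{\ell_1}\otimes\dots\otimes Q_{\ell_k})\mathsf G .$$
There are at most $D^s$ terms, each of norm at most $\varepsilon^s\|\mathsf G\|$. Since $(k+s)!/k!\le D^s$, this part has norm at most $(D^{3/2}\varepsilon)^s\|G\|$ in $\mathcal R$.

For fixed $s$, different degrees $k$ have orthogonal images. Therefore
$$\|\Psi-\mathrm{Id}\|\le\sum_{s\ge1}(D^{3/2}\varepsilon)^s\le\tfrac12$$
by (4). So $\Psi$ is invertible and $\|\Psi^{-1}\|\le2$.

Finally, let $G\in\mathcal R$ have homogeneous parts with tensors $\mathsf G_k$. By the definition of $\Psi$,
$$\mathcal L(\Psi G)=\sum_k(q')^k\sum_{e_1,\dots,e_k}(h^{\otimes k}\mathsf G_k)(e_1,\dots,e_k)\,\mathcal L(X_{e_1}\cdots X_{e_k}).$$
Since $h$ is a contraction, Cauchy–Schwarz and (6) give $|\mathcal L(\Psi G)|\le\|G\|(\mathbb Ef^2)^{1/2}$. Apply this with $\Psi^{-1}G$ in place of $G$. □

*Proof of Lemma 3.2.* We have $\Gamma=\sum_\alpha g(V(\alpha))t^\alpha$, where $g(V)=\sum_{e\supset V}(\lambda_e^{\sigma',T}-\lambda_e^{\sigma,T})$. Only the sets $e$ that meet $T$ contribute.

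Fix $v\in T$ and let $k=|V\setminus v|\ge1$. The sets $e\supset V\cup v$ have total planted rate at most $\Delta(2\rho)^k$ and total background rate at most $d\rho^k$. With $\chi=(m-k-1)/(n-k-1)\in[0,\rho]$, the average of $s_v(e)$ over these sets is
$$(1-\chi)\,\sigma_v\sum_{j\in V\setminus v}\sigma_j-\chi .\tag{9}$$
This is at most $k$ in absolute value. Since $\kappa d=\Delta$, we obtain
$$|g(V)|\le4\Delta\sum_{v\in T}(2\rho)^{|V\setminus v|}.\tag{10}$$
We will also use $\omega\Delta^2n\rho^2=O(\log n)$, which follows from Assumption 1.2. Let $\Gamma_\ell$ be the part of $\Gamma$ of degree $\ell$.

*The linear part.* This is where the tilt is needed. For $v\in T$ and $j\notin T$, equations (1), (2) and (9) give
$$\sum_{e\supset\{v,j\}}\lambda^{\sigma,T}_e=\tau+\frac{\theta(1+\sigma_v\sigma_j)}{n-2}-\frac{\theta\,\sigma_v\sigma_j}{n-1}+O(\Delta\rho^2)=\tau+\frac\theta{n-2}+O(\Delta\rho^2).$$
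The main term does not depend on $\sigma$, so $g(\{v,j\})=O(\Delta\rho^2)$. By (10), the same bound holds for pairs disjoint from $T$, and $g=O(\Delta\rho)$ for the $O(1)$ pairs inside $T$. Hence
$$\|\Gamma_1\|^2\le C\omega\Delta^2(n^2\rho^4+\rho^2)\le C\,\frac{m^2\log n}n .$$

*The higher parts.* At most $n^k(3\ell^2)^\ell$ graphs with $\ell$ edges have $|V(\alpha)\setminus v|=k$. By (10),
$$\|\Gamma_\ell\|^2\le C\Delta^2(3D^2\omega)^\ell\sum_{k\ge1}(4n\rho^2)^k\le CD^2(3D^2\omega)^{\ell-1}\log n .$$

By (5), multiplication by $\Gamma$ has operator norm at most
$$\sum_\ell D^{\ell/2}\|\Gamma_\ell\|\le C\sqrt{\log n}\,\Big(\sqrt{Dm^2/n}+D^3/\sqrt\tau\Big).$$
This is $o(1)$ by the choice of $\beta$. Since $\|1\|=1$, summing the exponential series proves the lemma. □

## 4 Strong Consistency Above the Threshold

### 4.1 Eigenvalue Separation

This subsection holds for all $\delta>\mu$ and $I>0$. Fix $U$ with $|U|\ge n/2$, and define $\Pi$, $N$ and $\theta_U$ as in Algorithm 1. Let $\Lambda$ be the largest eigenvalue of $N$, and let $y$ be a corresponding eigenvector with $\|y\|^2=|U|$. In the Poisson model, let $A^{\rm pl}$ be the adjacency matrix of the planted hyperedges.

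**Lemma 4.1.** *The following hold w.o.p.*

*(a) $\Lambda=(1+O(1/\log n))\,\theta_U$, and all other eigenvalues of $N$ are $O(\theta/\sqrt{\log n})$ in absolute value.*

*(b) For a suitable choice of sign, $\|y-\sigma\mathbb 1_U\|^2=O(n/\log n)$, where $\sigma\mathbb 1_U$ equals $\sigma$ on $U$ and zero elsewhere.*

*(c) $\|A^{\rm pl}-\mathbb E_\sigma A^{\rm pl}\|=o(\theta)$.*

We use the following form of the sharp matrix concentration theorem.

**Lemma 4.2.** *[BvH24, Section 2.3] Let $W$ be a sum of independent centered symmetric $n\times n$ matrices, each of norm at most $R$. Let $\varsigma^2=\|\mathbb EW^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $W$. With probability at least $1-2ne^{-t}$,*
$$\|W\|\le2\varsigma+C\big(\sqrt{\upsilon\varsigma}\,\log^{3/4}n+\upsilon t^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big).$$

*Proof of Lemma 4.1.* Condition on $\sigma$. W.o.p., $|\sum_{j\in U}\sigma_j|\le n^{3/4}$. Let $x=\Pi\sigma$ and $W=\Pi(A-\mathbb E_\sigma A)\Pi$. By (1),
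$$N=\frac\theta{n-2}\,xx^\top+W,\qquad\|x\|^2=(1+O(n^{-1/2}))|U|.$$

Let $\phi_e$ be the adjacency matrix of the clique on $e$, so that $W=\sum_e(z_e-p_e)\Pi\phi_e\Pi$. In the Bernoulli model we may take $R=m$. The identity
$$\phi_e^2=(m-2)\phi_e+(m-1)\operatorname{diag}(\mathbb 1_e)$$
gives $\varsigma^2\le m(2\theta+d+\Delta)=(1+o(1))md$. The covariance matrix of the entries of $A$ has nonnegative entries and row sums at most $m^2\tau_1$. Hence $\upsilon^2\le m^2\tau_1=O(md\cdot m^2/n)$.

Lemma 4.2 with $t=n^c$ now gives $\|W\|\le3\sqrt{md}=O(\theta/\sqrt{\log n})$ w.o.p. Weyl's inequality and the Davis–Kahan theorem yield (b) and the second half of (a).

Let $\hat x=x/\|x\|$. The scalar $\hat x^\top W\hat x$ has variance at most $\upsilon^2$ and summands bounded by $m$. By Bernstein's inequality it is $O(n^{-c}\theta)$ w.o.p. The Schur complement formula gives
$$0\le\Lambda-\hat x^\top N\hat x\le\frac{\|W\|^2}{\Lambda-\|W\|}=O(\theta/\log n),$$
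which completes (a).

For (c), apply Lemma 4.2 to the Bernoulli version of $A^{\rm pl}-\mathbb E_\sigma A^{\rm pl}$. The same calculations show that $\varsigma$, $\upsilon$ and $R$ are all $O(m\sqrt\Delta)=O(n^{-c}\theta)$. □

### 4.2 Entrywise Analysis

Now let $\delta>1-\mu$, and fix $S$ and $U$ as in Algorithm 1. Work in the Poisson model. Let $\mathcal F$ record $\sigma$ and, for each hyperedge, its trace $e\cap U$ and its type (background, planted in $V_+$, or planted in $V_-$). The vector $y$ is $\mathcal F$-measurable. For $i\in S$, put $Z_i=\langle x_i,y\rangle/\theta_U$.

**Lemma 4.3.** *On an $\mathcal F$-measurable event of overwhelming probability, for all $i\in S$ and $s>0$, we have $\mathbb E[Z_i\mid\mathcal F]=\sigma_i+o(1)$ and*
$$\mathbb P\big(|Z_i-\mathbb E[Z_i\mid\mathcal F]|\ge s\;\big|\;\mathcal F\big)\le2\exp\Big(-\frac{(1-2/K-o(1))\,I\,s^2\log n}{1+o(1)\,s}\Big).$$

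Its proof needs a bound on the contribution of a single hyperedge. We obtain this by a leave-one-out argument in the spirit of [Abb+20].

**Lemma 4.4.** *W.o.p., $\max_{e\in H}|y(e)|=O(\theta\tau^{-1/4})$.*

*Proof of Theorem 2.1(i).* W.o.p. we have $\|x_i\|\le n^{O(1)}$. Also $(C/\sqrt{\log n})^{\log n}$ is smaller than every fixed power of $1/n$. So Lemma 4.1(a) gives, w.o.p.,
$$F_{ij}=(\Lambda/\theta_U)^{\lceil\log n\rceil}Z_iZ_j+o(1),\qquad c\le(\Lambda/\theta_U)^{\lceil\log n\rceil}\le C.\tag{11}$$

Choose $K$ and $s<1$ with $(1-2/K)Is^2>1$. There are only $\binom K2$ choices of $S$. By Lemma 4.3 and a union bound, with probability $1-o(1)$ we have $\sigma_iZ_i\ge(1-s)/2$ for all $S$ and all $i\in S$. With (11), this gives a constant margin.

For $s\ge1$, the tail in Lemma 4.3 is at most $2n^{-cs}$. Hence $Z_i$ has conditional $L^{2\log n}$ norm $O(1)$ on the event of that lemma. On the event that Lemma 4.3, equation (11) and the Poisson coupling all apply, $F_{ij}$ therefore has $L^{\log n}$ norm $O(1)$.

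The complementary event has probability at most $e^{-n^c}$. If $|H|$ is the number of hyperedges, then always $|F_{ij}|\le(n(1+|H|))^{C\log n}$. This gives $\mathbb E|F_{ij}|^{2\log n}\le e^{C\log^3n}$. By Cauchy–Schwarz, the complementary event contributes $o(1)$ to $\mathbb E|F_{ij}|^{\log n}$. So the estimator is bounded. □

*Proof of Lemma 4.3.* Let $S_\pm=S\cap V_\pm$. W.o.p., $|S_\pm|\sim|S|/2$. Put $S_e=S$ for a background hyperedge, and $S_e=S_\pm$ for one planted in $V_\pm$. Given $\mathcal F$, the sets $e\cap S$ are independent and uniform among the subsets of $S_e$ of size $k_e=m-|e\cap U|$. Therefore
$$\theta_UZ_i=\sum_{e\in H}y(e)\Big(\mathbb 1\{i\in e\}-\frac{k_e}{|S|}\Big)$$
is a sum of conditionally independent terms.

*The mean.* The conditional mean of $\theta_UZ_i$ takes one value $M_\pm$ on each of $S_\pm$. Since $\sum_{i\in S}x_i=0$, we have $|S_+|M_++|S_-|M_-=0$. Let $g=\mathbb 1_{S_+}/|S_+|-\mathbb 1_{S_-}/|S_-|$, which has norm $O(n^{-1/2})$. Background hyperedges contribute nothing to the means. By Lemma 4.1(b) and (c),
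$$M_+-M_-=\langle g,A^{\rm pl}y\rangle=\frac{2\theta}{n-2}\langle\sigma,y\rangle+o(\theta)=(2+o(1))\theta_U .$$
Hence $M_\pm=\pm(1+o(1))\theta_U$.

*The variance.* By Chernoff and Hoeffding bounds, the following hold w.o.p.:

- every hyperedge has $k_e\le(1+o(1))\rho|S|$;
- every vertex lies in at most $(1+o(1))d$ hyperedges, and in at most $2\Delta$ planted ones.

Write $\deg(j)$ for the number of hyperedges containing $j$. Since $y^\top Ay\le\Lambda|U|$ and $\Lambda=o(d)$,
$$\sum_{e\in H}y(e)^2=y^\top Ay+\sum_j\deg(j)\,y_j^2\le(1+o(1))\,d\,|U| .$$
By Cauchy–Schwarz, the planted hyperedges contribute at most $2m\Delta|U|=o(dn)$ to this sum. The conditional probability that $i\in e$ is at most $(1+o(1))\rho$ for background hyperedges and at most $3\rho$ for planted ones. So the conditional variance of $\theta_UZ_i$ is at most $(1+o(1))md|U|/n$.

The conditional means, the conditional variances and $\max_e|y(e)|$ are $\mathcal F$-measurable. By Lemma 4.4, $\max_e|y(e)|=o(\theta/\log n)$. Finally,
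$$\frac{\theta_U^2}{2md|U|/n}=(1-2/K+o(1))\,I\log n .$$
Bernstein's inequality gives the claim. □

*Proof of Lemma 4.4.* For $e\in H$, let $y^{(e)}$ be the eigenvector computed after deleting $e$. Since $\|\phi_e\|\le m=o(\theta)$, Lemma 4.1(a) and the Davis–Kahan theorem give, up to sign,
$$\|y-y^{(e)}\|\le\frac C\theta\|\phi_ey^{(e)}\|\le\frac C\theta\big(\sqrt m\,|y^{(e)}(e)|+\sqrt n\big).$$
Multiplying by $\sqrt m$ shows that $|y(e)|\le2|y^{(e)}(e)|+\sqrt n$.

Fix any $u$ with $\|u\|\le\sqrt n$, and let $e$ be a uniform $m$-subset of $[n]$ or of a block. Hoeffding's comparison with sampling with replacement [Hoe63] gives
$$\mathbb E\exp\Big(\sum_{j\in e}|u_j|/\sqrt n\Big)\le(1+3/\sqrt n)^m\le2 .$$
For Poisson variables, $\mathbb E[z_e\psi(z_e-1)]=p_e\mathbb E\psi(z_e)$. The expected number of $e\in H$ with $|y^{(e)}(e)|>\sqrt n\,\tau^{1/4}$ is therefore
$$\mathbb E\sum_ep_e\,\mathbb 1\{|y(e)|>\sqrt n\,\tau^{1/4}\}\le n^{O(1)}\exp(-\tau^{1/4}).$$
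Since $\tau\ge n^c$ and $\theta\ge c\sqrt{n\tau}$, the lemma follows. □

## 5 Recovery Through the Hypergraph

### 5.1 From the Hypergraph to the Communities

*Proof of Theorem 2.3(i).* By Lemma 4.1(b) with $U=[n]$, the vector $\operatorname{sgn}(y)$ has $O(n/\log n)$ errors w.o.p. This is almost exact recovery from $A$.

Given $H$, assign each hyperedge to $H'$ or $H''$ by a fair coin. In the Poisson model, these are independent given $\sigma$, and each satisfies Assumption 1.2 with $I/2$ in place of $I$. Compute $\hat y=\operatorname{sgn}(y)$ from $H'$.

By Hoeffding's inequality, w.o.p. every background hyperedge of $H''$ has $|\hat y(e)|<m/2$. Likewise, every hyperedge of $H''$ planted in $V_\pm$ has $\pm\hat y(e)>m/2$, up to the global sign. Every vertex lies in a planted hyperedge of $H''$, except with probability $ne^{-\Delta/2}$. So we label each vertex by $\operatorname{sgn}\hat y(e)$, using any $e\in H''$ that contains it and has $|\hat y(e)|>m/2$. This recovers $\pm\sigma$. □

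### 5.2 From the Adjacency Matrix to the Hypergraph

Let $\delta<1$, so that $\tau\log n=o(m)$ and $\theta=o(n)$. Put $\bar A=A-\tau(J-\mathrm{Id})$ and $\mathcal Q(S)=\mathbb 1_S^\top\bar A\mathbb 1_S$.

**Lemma 5.1.** *There is a constant $k_0$ such that the following hold with probability $1-o(1)$, with uniform error terms.*

*(a) Any two hyperedges share fewer than $k_0$ vertices.*

*(b) Every $e\in H$ satisfies $\|\bar A\mathbb 1_e-m\mathbb 1_e\|_\infty=o(m)$.*

*(c) Every set $S$ of size $1\le s\le m$ satisfies*
$$-o(sm)\le\mathcal Q(S)\le s\max_{e\in H}|e\cap S|+o(sm).$$

*Proof of Theorem 2.3(ii) and (iii).* Accept an $m$-set $R$ if $\|\bar A\mathbb 1_R-m\mathbb 1_R\|_\infty\le m/10$. By (b), every hyperedge is accepted.

Conversely, let $R$ be accepted. Then $\mathcal Q(R)\ge0.9m^2$, so by (c) some $e\in H$ has $s=|R\setminus e|\le0.15m$. Suppose $s\ge1$, and put $u=\mathbb 1_R-\mathbb 1_e$. Since $\|\bar Au-mu\|_\infty\le m/5$, we have $u^\top\bar Au\ge1.6sm$. But (c) gives
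$$u^\top\bar Au=2\mathcal Q(R\setminus e)+2\mathcal Q(e\setminus R)-\mathcal Q(R\,\triangle\,e)\le4s^2+o(sm)\le(0.6+o(1))sm .$$
This contradiction shows that $R=e$, and proves (ii).

Now let $\delta<1-\mu$, so that $\tau_1\le n^{-c}$. For a large constant $\ell$, call the first $k_0\ell$ vertices of a hyperedge $e$ its *seed*. By (a), a vertex $i\notin e$ that is adjacent to the whole seed lies in at least $\ell$ other hyperedges meeting the seed. For given $e$ and $i$, the latter event is independent of $z_e$ and has probability at most $(k_0\ell\tau_1)^\ell\le n^{-10}$.

Since $\sum_ep_e\le n^2$, with probability $1-o(1)$ every hyperedge consists of its seed and the common neighbors of the seed. It is then enough to apply the test to the candidates generated by the at most $n^{k_0\ell}$ possible seeds. □

*Proof of Lemma 5.1.* Let $\nu=1/2-\mu$ and $k_0=\lceil12/\nu\rceil$. For $|S|\le m$ and $k\ge1$,
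$$\sum_{e:\,|e\cap S|\ge k}p_e\le n^2(2m\rho)^k\le n^{2-\nu k}.\tag{12}$$
At $k=k_0$ this is at most $n^{-10}$. Together with $\sum_ep_e\le n^2$, it proves (a).

For (b), fix $e$ and $i$. If $e\in H$ and (a) holds, then
$$(A\mathbb 1_e)_i-(m-1)\mathbb 1\{i\in e\}=\sum_{e'\ni i,\ |e'\cap e|<k_0}z_{e'}\,|(e'\cap e)\setminus i| .$$
The right side is independent of $z_e$ and has bounded independent summands. By (1) and (12), its mean is $\tau|e\setminus i|+o(m)$. By Bernstein's inequality, it deviates from its mean by $O(\sqrt{m(\tau+1)\log n})=o(m)$, except with probability $n^{-10}$. A union bound weighted by $p_e$ proves (b).

For (c), call $e$ *heavy* if $|e\cap S|\ge k_0$, and *light* otherwise. We have
$$\mathcal Q(S)=\sum_{e\in H}|e\cap S|\,(|e\cap S|-1)-\tau s(s-1).$$
The light part of the sum has bounded summands and mean $\tau s(s-1)+o(sm)$. Except with probability $2n^{-3s}$, it deviates from its mean by at most
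$$C\big(s\sqrt{(\tau+1)s\log n}+s\log n\big)=o(sm).$$

Let $Y_S$ be the sum of $|e\cap S|$ over the heavy hyperedges. By (12),
$$\mathbb E\,n^{\nu Y_S/2}\le\exp\Big(\sum_{k\ge k_0}n^{2-\nu k/2}\Big)\le2 .$$
So $Y_S\le6s/\nu$, except with probability $2n^{-3s}$. Both estimates survive a union bound over all $S$. The heavy part is nonnegative, which gives the lower bound in (c).

Heavy hyperedges with $|e\cap S|\le m^{3/4}$ contribute $O(sm^{3/4})$. The number of remaining hyperedges is $b=O(sm^{-3/4})$. By (a) and inclusion–exclusion, their intersections with $S$ have total size at most $s+k_0b^2=(1+o(1))s$. They therefore contribute at most $(1+o(1))s\max_e|e\cap S|$, which gives the upper bound. □

## 6 Conclusion

For hyperedges of size $n^{\mu+o(1)}$ with $0<\mu<1/2$ and degree exponent $\delta>1-\mu$, the condition $I>1$ cannot be relaxed to any smaller constant for bounded low-degree estimators with a margin. When also $\delta<1$, the adjacency matrix determines the hypergraph, and the hypergraph yields the communities efficiently for every $I>0$. In that range the cost of aggregation is purely computational. The boundary $\delta=1-\mu$ is the natural one, since for $\mu<\delta<1-\mu$ a polynomial-time algorithm passes the min-bisection threshold.

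Our lower bound does not cover semidefinite programs, or signs of polynomials without boundedness or a margin. It would be interesting to prove a sum-of-squares lower bound for the local problem of Theorem 2.2. The range $\mu\ge1/2$ is also open, since Step 2 of Lemma 3.1 uses $m^2\ll n$.
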